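# Relocation of Undesired Equilibria in Safe Feedback with Three or More Inputs, and the Cost of Global Convergence under Full Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives conditions under which the undesired equilibria of a safe feedback can be moved to the target. We consider smooth control-affine systems with at least three inputs, any number of states, and a compact safe set. We assume that safe inputs can decrease a Morse function everywhere except at its critical points, at a quadratic rate near them. We also assume that these points, the origin among them, lie on one connected manifold of equilibria with controllable linearization. Then there is a smooth safe feedback under which every trajectory converges to an equilibrium in a prescribed neighborhood of the origin. There is also a safe feedback, smooth away from the origin and of linear growth, under which every trajectory converges to the origin itself. In the second case the origin is in general not Lyapunov stable. For fully actuated systems with a connected safe set, a Lipschitz penalty-based controller achieves convergence with worst-case effort at most $2n$ times the optimal worst-case effort, up to an arbitrarily small error. The factor $2n$ is optimal on $n$-manifolds and cannot be lowered below $2n-1$ in $\mathbb R^n$.

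## I. Introduction

Feedback designs based on control Lyapunov functions (CLFs) and control barrier functions (CBFs) keep the state safe, but may stop it far from its target. When the safe set is not contractible, no continuous feedback makes the target asymptotically stable on all of it. The usual responses are to accept a set of initial conditions that fail, or to use switching or noise. Topology, however, constrains how many equilibria there are much more than where they are. This motivates us to keep the undesired equilibria and move them to the target.

*Literature Review.* Our starting point is the penalty-based quadratic program (QP) of Mestres and Cortés [1]. Its guaranteed region of attraction is a sublevel set on which the CLF and the CBF are compatible. Tuning the penalty confines interior equilibria near the origin, but certain boundary equilibria persist. Such equilibria are analyzed for related QPs in [2], [3]. Recent work tunes the nominal controller to make them unstable [4], and determines regions of attraction for planar linear systems [5]. The converse theorems [6], [7] start from a safe stabilizing feedback or a compatible pair. Navigation functions [8] give almost global convergence under full actuation. Dynamic feedback does not remove the obstruction to global stability [9], whereas hybrid feedback [10] and noise [11] do under full actuation.

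It is classical that a flow on the circle can have an unstable equilibrium that attracts every point. More generally, the critical points of a function on a connected manifold can be pushed into a puncture by diffeomorphisms, cf. [12]. For $\dot x=u$ this already yields convergence from every state, although with no bound on the cost. The argument fails under underactuation, because diffeomorphisms do not preserve the admissible velocities.

Our proofs borrow zero dynamics [13], logarithmic cutoffs [14], the Whitney vector field of a triangulation [15], and the generic count of tangencies between a flow and a hypersurface [16]. The lower bound is an argument of Lusternik–Schnirelmann type. The factor $2n$ has an analogue in Rotman's bound for geodesic loops [17].

*Statement of Contributions.* Our first contribution concerns systems with at least three inputs and any degree of underactuation. We show that a critical point of a Morse CLF, of any index, can be moved along any arc of safe equilibria with controllable linearization that avoids the other critical points. No new equilibrium or other recurrent behavior is created. Our second contribution, Theorem 4.5, deduces convergence from every safe state when all critical points lie on the equilibrium branch of the origin. Our third contribution determines the worst-case cost of global convergence under full actuation (Theorem 5.1 and Proposition 5.3). To our knowledge, these results are new.

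## II. Preliminaries on CLFs and CBFs

*Notation.* Smooth means $C^\infty$. An *arc* is a smoothly embedded compact interval. The *index* of a quadratic form is its number of negative eigenvalues, and that of a critical point is the index of its Hessian. A matrix is *hyperbolic of index $j$* if it has no eigenvalue on the imaginary axis and $j$ eigenvalues to its right. We use three standard facts.

- **Inertia** [18]. A matrix $A$ is hyperbolic if and only if $HA+A^TH\prec0$ for some symmetric $H$. Such an $H$ is nonsingular and has the index of $A$.
- **General position.** If $F(z,\lambda)\in\mathbb R^k$ is a submersion in $\lambda$ and $z$ ranges over a manifold of dimension less than $k$, then $F(\cdot,\lambda)$ has no zero for almost every $\lambda$.
- **Logarithmic cutoffs.** For $\rho>0$ there is a smooth $\tau_\rho:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\rho,\infty)$, and satisfies $r|\tau_\rho'(r)|\le\rho$.

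Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U, \tag{1}$$
with $f,g$ smooth, $f(0)=0$, and $U\subseteq\mathbb R^m$ open, convex and containing $0$. We regard $L_gV$ as a vector in $\mathbb R^m$ and write $\dot V(x,u)=L_fV(x)+L_gV(x)^Tu$.

The safe set $\mathcal C=\{h\ge0\}$ is compact, with $h$ smooth, $h(0)>0$, and $\nabla h\ne0$ on $\{h=0\}$. Given a smooth, strictly increasing $\alpha$ with $\alpha(0)=0$, the safe inputs are
$$\mathcal U(x)=\{u\in U:\dot h(x,u)+\alpha(h(x))>0\}.$$
This map has convex values and an open graph. Feedbacks with values in it point strictly into $\mathcal C$ on $\partial\mathcal C$.

**Definition 1** *(Equilibrium branch):* Let $E$ be the set of $x\in\operatorname{int}\mathcal C$ such that $g(x)$ has rank $m$, there is $u_e(x)\in U$ with $f(x)+g(x)u_e(x)=0$, and the linearization $(A_x,B_x)$ of (1) at $(x,u_e(x))$ is controllable. If $0\in E$, its connected component is denoted $E_0$.

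Since $[A_x\ B_x]$ has rank $n$, the implicit function theorem shows that $E$ is an $m$-dimensional submanifold, $u_e$ is smooth on it, and
$$T_xE=\{\xi:A_x\xi\in\operatorname{Im}B_x\}.$$
Note that $u_e(x)\in\mathcal U(x)$.

**Definition 2** *(Morse CLF):* A smooth function $V$ defined near $\mathcal C$ is a **Morse CLF** if

- **(M1)** at each noncritical $x\in\mathcal C$, there is $u\in\mathcal U(x)$ with $\dot V(x,u)<0$;
- **(M2)** each critical point $p\in\mathcal C$ lies in $E$, and $H=\nabla^2V(p)$ satisfies $H(A_p+B_pK)+(A_p+B_pK)^TH\prec0$ for some $K$.

Thus $V$ is compatible with $h$, but it may have finitely many nondegenerate critical points of any index. A partition of unity gives a smooth feedback $k(x)\in\mathcal U(x)$ that equals $u_e(p)+K(x-p)$ near each critical point $p$ and strictly decreases $V$ at all noncritical points. We call it an *associated feedback*. Its equilibria are the critical points of $V$, they are hyperbolic, and every trajectory in $\mathcal C$ converges to one of them.

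**Remark 1** *(Meaning of the hypothesis):* A Morse CLF exists when hyperbolic equilibria are the only recurrent behavior of some safe design. Precisely, take a Lipschitz feedback with values in $\mathcal U$ whose chain recurrent set in $\mathcal C$ consists of finitely many hyperbolic equilibria in $E$, near which it is smooth. By the smooth version of Conley's theorem [19], some smooth function decreases strictly off these equilibria. Adding small multiples of cut-off quadratic forms, given by the inertia theorem, yields a Morse CLF. •

## III. Problem Statement

**Problem 1.** Find a time-invariant state feedback, with unique closed-loop solutions, that keeps $\mathcal C$ invariant and makes *every* trajectory in $\mathcal C$ converge to a prescribed neighborhood of the origin, or to the origin itself. Determine the control effort this requires. △

If a Lyapunov stable origin attracts all of $\mathcal C$, then the flow contracts $\mathcal C$ to a point. Hence exact convergence must in general come without stability. We certify it with a function on which nothing is imposed at the origin.

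**Lemma 3.1** *(Punctured Lyapunov functions):* Let $X$ be a vector field that is locally Lipschitz on $\mathcal C\setminus\{0\}$, satisfies $\|X(x)\|\le K\|x\|$, and keeps $\mathcal C$ invariant. If $V\in C^1(\mathcal C\setminus\{0\})$ satisfies $L_XV<0$, then solutions are unique and all converge to $0$.

*Proof.* By Grönwall's inequality, no solution reaches or leaves $0$ in finite time, which gives uniqueness. If a trajectory has a limit point $z\ne0$, then $V$ decreases to $V(z)$ along it. The orbit of $z$ consists of nonzero limit points, so $V$ is constant on it. This contradicts $L_XV(z)<0$. ∎

## IV. Safety and Convergence via Relocation of Equilibria

The construction uses feedbacks that conserve a projection onto $E$. We can choose their zero dynamics to be stable, antistable, or of any intermediate type. Stable zero dynamics let us lower $V$ along $E$ by any amount, and antistable ones let us raise it. Alternating the two substitutes for the diffeomorphisms that are available under full actuation.

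### A. Zero Dynamics of Prescribed Index

**Lemma 4.1** *(Paths of hyperbolic gains):* Let $(A_s,B_s)$, $s\in[0,1]$, be a continuous path of controllable pairs. Suppose $A_s+B_sK_s$ is hyperbolic of index $j$ for $s=0,1$. Then $K_0,K_1$ extend to a continuous path $K_s$ with this property for all $s$.

*Proof.* In each state dimension, it suffices to treat constant pairs. Indeed, by pole placement and compactness, we can split $[0,1]$ into intervals on each of which one gain works, with $K_0$ on the first and $K_1$ on the last. At a splitting point, join the two adjacent gains by a path valid for the pair at that point. This path remains valid for nearby $s$, so it can be traversed in a short interval.

We argue by induction on the state dimension, dimension zero being trivial. Fix $(A,B)$, and let $\lambda=1$ if $j\ge1$ and $\lambda=-1$ otherwise. By Heymann's lemma [20], $(A+BK,Bb)$ is controllable for some $(K,b)$, and hence for generic $(K,b)$. After a small perturbation of $K_i$, single-input pole placement therefore lets us slide each eigenvalue along a segment to the point $\pm1$ in its half-plane. So we may assume that $(A+BK_i)v_i=\lambda v_i$, with $v_i\ne0$ and $v_0^Tv_1\ge0$.

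Put $v_s=(1-s)v_0+sv_1\neq0$ and $w_s=(1-s)K_0v_0+sK_1v_1$, so that $Av_s+Bw_s=\lambda v_s$. Complete $v_s$ continuously to a basis. In this basis, gains with first column $w_s$ make the closed loop block triangular, with first block $\lambda$. Their remaining columns are a gain for the quotient pair, which is controllable and has one state fewer. The induction hypothesis supplies these columns. ∎

**Lemma 4.2** *(Conserved projections):* Every arc $T\subset E$ has a connected open neighborhood $D\subset E$ with the following property. For each $j\in\{0,\dots,n-m\}$, there is a smooth family of complements $F_q$ to $T_qE$, $q\in D$, with nondegenerate quadratic forms $Q_q$ of index $j$. Write the points of a thin tube around $D$ as $x=q+e$, with $e\in F_q$, and set $\pi(x)=q$ and $Q(x)=Q_q(e)$. Then:

1. $d\pi\,g$ is invertible;
2. the feedback $\kappa=-(d\pi\,g)^{-1}d\pi f$ equals $u_e$ on $D$, and $Y=f+g\kappa$ conserves $\pi$ and satisfies $L_YQ\le-c\|e\|^2$ for some $c>0$;
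3. if $\varphi:D\to\mathbb R$ has a nondegenerate critical point of index $i$ at $p$, then $\varphi\circ\pi+Q$ satisfies (M2) at $p$, with index $i+j$.

*Proof.* At $q\in E$, let $P$ be the orthogonal projection onto $F^0=(\operatorname{Im}B)^\perp$. By the Hautus test, the pair $(PA|_{F^0},PAB)$ is controllable. By Lemma 4.1, choose gains $K_q$ along $T$ such that $Z_q=PA|_{F^0}+PABK_q$ is hyperbolic of index $j$. Smooth these gains and extend them to a neighborhood $D$.

The space $F_q=\{\xi+BK_q\xi:\xi\in F^0\}$ is a complement to $\operatorname{Im}B$. It is also a complement to $T_qE$, since $\xi+BK_q\xi\in T_qE$ implies $Z_q\xi=0$. This gives the tube and (1).

The field $Y$ is tangent to the fibers of $\pi$ and vanishes on $D$. Its linearization on $F_q$ is conjugate to $Z_q$ through $P$. The inertia theorem and a partition of unity give forms $Q_q$ that decrease strictly along these linearizations. After shrinking $D$ and the tube, (2) follows.

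Finally, let $V=\varphi\circ\pi+Q$. Under the feedback $\kappa-L_gV$,
$$\dot V\le-c\|e\|^2-\|L_gV\|^2 .$$
The linearization of $L_gV$ at $p$ is injective on $T_pE$, by (1) and nondegeneracy. Thus the quadratic part of $\dot V$ at $p$ is negative definite, which proves (3). ∎

We write $(\pi_j,Q_j)$ when the index matters. Note that $Q_0$ is positive definite on the fibers and $Q_{n-m}$ is negative definite.

**Lemma 4.3** *(Changing the germ at a critical point):* Let $p$ be a critical point of a Morse CLF $V_0$. Let $V_1$ have a critical point at $p$ that satisfies (M2), with the same value and index. Then there is a Morse CLF with the same critical points as $V_0$ that equals $V_1$ near $p$ and equals $V_0$ outside an arbitrarily small ball.

*Proof.* Measure $x$ from $p$, and let $(H_i,K_i)$ be given by (M2) for $V_i$. Join $K_0$ to $K_1$ by Lemma 4.1. For each $s$, the matrices $H$ that satisfy (M2) with $K_s$ form a nonempty open convex set. Hence there is a smooth path $H_s$ of such matrices from $H_0$ to $H_1$. Define
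$$V_s(x)=(1-s)V_0(x)+sV_1(x)+\tfrac12x^T\big(H_s-(1-s)H_0-sH_1\big)x$$
and $V'(x)=V_{s(x)}(x)$, where $s(x)=\tau_\rho(\|x\|)$. For $\|x\|\le\rho$, we have $\nabla V'=H_{s(x)}x+O(\rho\|x\|)$. For small $\rho$, the input $u_e(p)+K_{s(x)}x$ is therefore safe and gives $\dot V'\le-c\|x\|^2$ on this ball. ∎

### B. Moving One Equilibrium

**Proposition 4.4** *(Relocation):* Let $m\ge3$ and let $V$ be a Morse CLF. Let $T\subset E$ be an arc from a critical point $p$ to a point $p'$ that contains no other critical point, and let $O\subset\operatorname{int}\mathcal C$ be an open neighborhood of $T$. There is a Morse CLF that equals $V$ outside a compact subset of $O$ and has the same critical points, except that $p$ is replaced by one of the same index, arbitrarily close to $p'$.

*Proof.* Shrink $O$ so that $p$ is its only critical point, and take $D$ and the tubes of Lemma 4.2 inside $O$. We modify $V$ finitely many times. Throughout, $V$ denotes the current function and $\varphi=V|_D$.

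**Step 1: Normal form at $p$.** Write the index of $p$ as $\nu=i+j$, with $0\le i\le m$ and $0\le j\le n-m$. If $0<\nu<n$, take $i=\max\{1,\nu-n+m\}$, so that $0<i<m$. By Lemmas 4.2 and 4.3, we may assume that
$$V=\varphi\circ\pi_j+Q_j\quad\text{near }p, \tag{2}$$
where $\varphi$ has a nondegenerate critical point of index $i$ at $p$. The Morse lemma gives a short arc $T_1$, starting at $p$, along which $\varphi$ is increasing if $\nu=0$, decreasing if $\nu=n$, and constant otherwise.

**Step 2: A chain of monotone arcs.** Join the end of $T_1$ to $p'$ by a smooth path in $D\setminus\{p\}$. Add to $V$ a small generic affine function, cut off so that it vanishes near $T_1$. By general position, we obtain $d\varphi\ne0$ along the path. Such perturbations preserve (M1), which is a $C^1$-open condition on compact sets of noncritical points.

Now replace the path by one that is polygonal in charts having $\varphi$ as a coordinate. We obtain a *chain*: consecutive arcs $T_1,\dots,T_N$ in $D$ such that $T_1$ is as in Step 1, $\varphi$ is monotone on each arc, and $d\varphi\ne0$ on them except at $p$. Different arcs may cross.

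The remaining steps reduce $N$ by one if $N>1$, and move the critical point to the end of the chain if $N=1$. They displace that end by an arbitrarily small amount, so $N$ repetitions prove the result. Let $(\pi,Q)=(\pi_\ell,Q_\ell)$, where

- $\ell=j$ if $N=1$;
- $\ell=0$ if $N>1$ and $\varphi$ is nondecreasing along $T_N$;
- $\ell=n-m$ otherwise.

In all cases, at least one of the following holds along $T_N$:
$$\ell=0\text{ and }\varphi\text{ is nondecreasing};\quad \ell=n-m\text{ and }\varphi\text{ is nonincreasing};\quad \varphi\text{ is constant}. \tag{3}$$

**Step 3: General position.** We arrange that
$$dV(q)\big((1-t)I+t\,d\pi(q)\big)g(q)\ne0\qquad\text{for all } q\in T_N\setminus\{p\},\ t\in[0,1]. \tag{4}$$
If $N=1$, this already holds near $p$, because (2) gives $dV=d\varphi\,d\pi$ on $D$. Let $\zeta\ge0$ be smooth, compactly supported in $O\setminus\{p\}$, and positive on the rest of $T_N$. Set $V_\lambda=V+\zeta\lambda$, with $\lambda$ a small affine function.

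Slide each point $q\neq p$ of the chain along the gradient line of $\varphi$ to the nearby point $q_\lambda$ where $V_\lambda(q_\lambda)=V(q)$. By the implicit function theorem, this gives a chain for $V_\lambda$. Points with $\zeta(q)=0$ do not move, and $dV$ does not change there.

If $\zeta(q)>0$, then $\zeta(q_\lambda)>0$. Adding to $\lambda$ an affine function that vanishes at $q_\lambda$ keeps $q_\lambda$ fixed and changes $dV_\lambda(q_\lambda)$ in an arbitrary direction. Moreover, the matrix $((1-t)I+t\,d\pi)g$ is injective, since applying $d\pi$ to it gives $d\pi\,g$. So the left side of (4), evaluated for $V_\lambda$ at $q_\lambda$, is a submersion in $\lambda$ onto $\mathbb R^m$. The pair $(q,t)$ has dimension $2<m$, and hence a generic $\lambda$ gives (4).

**Step 4: Normal form along $T_N$.** Let $\tilde V=\varphi\circ\pi+Q$. Then $\tilde V-V=O(\|e\|)$, and this difference vanishes near $p$ if $N=1$. Choose a cutoff $\zeta:D\to[0,1]$, equal to $1$ near $T_N$, such that (4) holds on $\operatorname{supp}\zeta\setminus\{p\}$. If $N>1$, let its support avoid $p$. Put
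$$V'=V+t\,(\tilde V-V),\qquad t=\zeta(\pi(x))\,\tau_\rho(\|e\|).$$
On the support of the modification, $q=\pi(x)$ lies in a compact set that avoids $p$ and does not depend on $\rho$ for small $\rho$. There,
$$dV'(x)=dV(q)\big((1-t)I+t\,d\pi(q)\big)+O(\rho).$$
By (4), $dV'$ is bounded and $\|L_gV'\|\ge c>0$, uniformly for small $\rho$. For a small fixed $\mu>0$, the input $u_e(q)-\mu L_gV'(x)$ is safe and gives $\dot V'\le O(\rho)-\mu c^2$. Taking $\rho$ small preserves (M1). The function $\varphi$ has not changed, so we may now assume
$$V=\varphi\circ\pi+Q\quad\text{on a tube around }T_N .$$
Shrink this tube so that $\kappa(x)\in\mathcal U(x)$ on it.

**Step 5: Pushing along $T_N$.** Choose a smooth function $\chi$ on the tube that equals $1$ for small $\|e\|$ and vanishes beyond half its radius. In the first two cases of (3), take $\chi$ to be a nonincreasing function of $|Q|$. Then $L_Y\chi\ge0$ in the first case and $L_Y\chi\le0$ in the second.

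Let $\varphi'$ equal $\varphi$ outside a small neighborhood of $T_N$, and define
$$V'=V+\chi\cdot(\varphi'-\varphi)\circ\pi .$$
Since $Y$ conserves $\pi$,
$$L_YV'=L_YQ+(L_Y\chi)\,(\varphi'-\varphi)\circ\pi .$$
No derivative of $\varphi'$ appears, and $L_YQ$ is bounded away from zero on the support of $L_Y\chi$. Hence there is $\eta>0$, independent of $\varphi'$, such that $L_YV'<0$ off $D$ provided that, in the respective cases of (3),
$$\varphi'-\varphi\le\eta;\qquad \varphi'-\varphi\ge-\eta;\qquad |\varphi'-\varphi|\le\eta. \tag{5}$$

Take coordinates $(s,y)$ on $D$ near $T_N$ in which $T_N=[0,1]\times\{0\}$. Let $\psi$ be the time-one flow of $b\,\partial_s$, where $b\ge0$ equals $1$ on $T_N$ and is supported in a thin box around it. If $N>1$, the box contains no critical point of $\varphi$, and if $N=1$ it contains only $p$. The map $\psi$ sends the start of $T_N$ to its end. Its inverse preserves the box, fixes $y$, and does not increase $s$. By (3) and continuity, $\varphi'=\varphi\circ\psi^{-1}$ satisfies (5) when the box is thin enough.

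Thus the input $\kappa$ verifies (M1) off $D$. On $D$, we have $dV'=d\varphi'\,d\pi$, so $L_gV'\ne0$ wherever $d\varphi'\ne0$. There, $u_e-\mu L_gV'$ verifies (M1) for small $\mu$.

If $N>1$, the critical points and (2) are unchanged. The arcs $\psi(T_1),\dots,\psi(T_{N-1})$ form a chain for $\varphi'$ that ends where $T_N$ ended. If $N=1$, the critical point is now $\psi(p)$. It satisfies (M2) with index $i+j$ by Lemma 4.2(3). ∎

The proof uses only that, over $O$, the graph of $\mathcal U$ is open and contains the graph of $u_e$. It therefore applies to any smaller input sets with these properties.

### C. Convergence from Every Safe State

**Theorem 4.5** *(Moving all equilibria to the target):* Let $m\ge3$. Suppose there is a Morse CLF $V$ whose critical points include the origin and all lie in $E_0$. Let $\mathcal V$ be any open neighborhood of the origin.

1. There is a Morse CLF $V'$, equal to $V$ near $0$ and near $\partial\mathcal C$, whose critical points all lie in $\mathcal V$ and agree in number and indices with those of $V$. Under its smooth associated feedback, every trajectory in $\mathcal C$ is safe and converges to a point of $\mathcal V$.
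2. There is a feedback $k(x)\in\mathcal U(x)$, smooth on $\mathcal C\setminus\{0\}$ and with $\|k(x)\|\le K\|x\|$ for some $K$, under which solutions are unique and every trajectory in $\mathcal C$ is safe and converges to the origin.
3. If $U=\mathbb R^m$ and $\epsilon>0$ is small enough, the penalty controller of [1],
$$u_\epsilon(x)=\arg\min_u\Big\{\tfrac12\|u\|^2+\tfrac1\epsilon L_gV'(x)^Tu\ :\ \dot h(x,u)+\alpha(h(x))\ge0\Big\},$$
is Lipschitz and safe. Under it, every trajectory in $\mathcal C$ enters $\mathcal V$ within a uniformly bounded time. In particular, there is no equilibrium in $\mathcal C\setminus\mathcal V$.

*Proof.* (1) Removing finitely many points does not disconnect $E_0$. Apply Proposition 4.4 to the nonzero critical points, one at a time.

(2) Choose balls $\mathcal B_1\supset\mathcal B_2\supset\cdots$ in $\operatorname{int}\mathcal C$, centered at $0$ and shrinking to it. Take them so small that each $(E\cap\mathcal B_i)\setminus\{0\}$ is connected and $\|u_e(q)\|\le K_0\|q\|$ on it. By (1), we may assume that all critical points lie in $\mathcal B_1$.

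The associated feedback is smooth and vanishes at $0$. So, for some $K>K_0$, condition (M1) holds with the smaller sets
$$\mathcal U'(x)=\{u\in\mathcal U(x):\|u\|<K\|x\|\},\qquad x\ne0 .$$
At stage $i$, apply Proposition 4.4 with $\mathcal U'$ to move the nonzero critical points into $\mathcal B_{i+1}\setminus\{0\}$, by modifications supported in $\mathcal B_i\setminus\{0\}$.

Each compact subset of $\mathcal C\setminus\{0\}$ is affected at finitely many stages. The limit $V_\infty$ is therefore smooth on $\mathcal C\setminus\{0\}$, has no critical point there, and satisfies (M1) with $\mathcal U'$. Since $\mathcal U'$ has convex values, a partition of unity gives a smooth $k(x)\in\mathcal U'(x)$ with $\dot V_\infty<0$. Set $k(0)=0$ and apply Lemma 3.1.

(3) Let $k$ be the associated feedback of $V'$. The input $u_\epsilon$ is the projection of $-L_gV'/\epsilon$ onto the constraint set, a half-space wherever $L_gh\ne0$. Since $k$ is strictly feasible, the constraint is inactive near points where $L_gh=0$. Hence $u_\epsilon$ is Lipschitz, and the constraint gives safety. Comparing the costs of $u_\epsilon$ and $k$ yields
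$$\dot V'(x,u_\epsilon)\le\dot V'(x,k)+\tfrac\epsilon2\|k\|^2 .$$
For small $\epsilon$, the right side is at most some $-c<0$ on the compact set $\mathcal C\setminus\mathcal V$. The entry time is then at most $(\max_{\mathcal C}V'-\min_{\mathcal C}V')/c$. ∎

**Remark 2** *(Stability and robustness):* In part (1), if the origin is a local minimum of $V$, it remains exponentially stable. If it is the only local minimum, it also attracts almost every state, and the remaining trajectories end in $\mathcal V$. The strict decrease on $\mathcal C\setminus\mathcal V$ survives small disturbances and measurement errors, and so does the bounded entry time. In part (2), the origin is unstable whenever $\mathcal C$ is not contractible, and we do not claim that $k$ is Lipschitz on a neighborhood of it. •

## V. Analysis of the Cost under Full Actuation

After relocation, a trajectory may approach the target, miss it, and return around an obstacle. Here we bound these detours for fully actuated systems. The bound involves only the dimension and the largest distance to the target.

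### A. Upper Bound

Let $M$ be a compact connected Riemannian manifold of dimension $n\ge2$, possibly with boundary. Fix an interior point $o$, let $d$ be the distance to $o$ within $M$, and let $R=\max d$. Let $h\ge0$ be smooth and vanish exactly on $\partial M$, with $dh\ne0$ there.

**Theorem 5.1** *(Punctured Lyapunov functions of small oscillation):* For every $\delta>0$ there is a smooth $V:M\setminus\{o\}\to[0,\,2nR+\delta]$ such that

1. $\|\nabla V\|\ge1$ everywhere;
2. $V\le d+\delta$ outside a set of volume at most $\delta$;
3. $V=L-ch$ near $\partial M$, for constants $L,c>0$, and near $o$ the function $V$ is smooth in polar coordinates $(r,\theta)\in[0,r_0)\times S^{n-1}$.

*Proof.* We write $o(1)$ for quantities that the successive choices below make arbitrarily small.

**Step 1: A flow with short orbits.** Let $M_\eta$ be $M$ with a boundary collar of small width $\eta$ removed. Triangulate $M_\eta$ smoothly, subdivide finely, and assign distinct numbers $c_v$ to the vertices. In barycentric coordinates, define a flow by $\lambda_v(t)\propto\lambda_v(0)e^{c_vt}$.

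Its generator $X_0$ is continuous and smooth on each simplex, hence Lipschitz. Each orbit stays in one simplex and tends to a vertex in both time directions. Each nonzero $\lambda_v(t)$ is log-concave, so it has total variation at most $2$. All orbits therefore have length $o(1)$.

On the collar $\partial M\times[0,\eta]$, set $X_0(z,s)=X_0(z)+(\eta-s)\partial_s$. Orbits still have length $o(1)$, the field points inward on $\partial M$, and its zeros are the vertices. Extend $M$ and $X_0$ slightly beyond $\partial M$.

**Step 2: A thin ball containing the zeros.** Increase the metric conformally outside $M_{\eta/2}$ to make $\operatorname{int}M$ complete. On $M_{\eta/2}$, the new distance $r$ to $o$ satisfies $r\le d+o(1)$, because the collar retraction is $(1+o(1))$-Lipschitz. The cut locus of $o$ is closed and nowhere dense. After conjugating $X_0$ by a diffeomorphism $C^1$-close to the identity, its zeros avoid the cut locus.

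In normal polar coordinates for the new metric, choose a smooth star-shaped ball $\mathcal B=\{r\le\sigma(\theta)\}$ that contains the zeros in its interior. Take it inside a thin neighborhood of the radial segments from $o$ to the zeros. On these minimizing segments, $r\le d+o(1)$ by the triangle inequality. Hence
$$\operatorname{vol}\mathcal B=o(1),\qquad r\le d+o(1)\text{ on }\mathcal B,\qquad \sigma\le R+o(1). \tag{6}$$

Let $\mathcal N=M\setminus\operatorname{int}\mathcal B$. By compactness, every orbit through $\mathcal N$ leaves it in both time directions within a uniform time. This persists when $X_0$ is replaced by a uniformly close smooth field $X$ and $\mathcal B$ is slightly perturbed. Thus every maximal orbit segment of $X$ in $\mathcal N$ is compact, possibly a point, and has length $o(1)$.

**Step 3: Counting tangencies.** Let $b$ be smooth, negative inside $\mathcal B$, positive outside, and equal to $r/\sigma(\theta)-1$ near $\partial\mathcal B$. We claim that, after a generic perturbation of $\mathcal B$, the multiplicities $j_i$ of the zeros of $b$ along any orbit satisfy
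$$\sum_i(j_i-1)\le n-1. \tag{7}$$
Otherwise, some $k\le n$ distinct points on one orbit are zeros of orders at least $j_i\ge2$, with $\sum(j_i-1)=n$. These are $n+k$ equations on a configuration with $n+k-1$ parameters. Replace $b$ by $b+P$, with $P$ a small polynomial of large fixed degree in the normal coordinates. By Hermite interpolation, the equations are submersive in $P$, so general position proves (7). The perturbed ball is still star-shaped, and we redefine $\sigma$ and $b$ accordingly.

On a maximal segment in $\mathcal N$, only the two endpoints can be simple zeros. Since $j\le2(j-1)$ for $j\ge2$, we get on each such segment
$$\sum_i j_i\le2(n-1)+2=2n. \tag{8}$$

**Step 4: Flow boxes.** Extend each maximal segment slightly, without adding zeros of $b$, so that both ends lie outside $\mathcal N$. Enclose it in a thin flow box whose two end faces lie outside $\mathcal N$.

Near a zero of multiplicity $j$, we have $L_X^jb\ne0$. By Rolle's theorem and (8), each orbit in a thin enough box meets $\{b=t\}$ at most $2n$ times, for all small $|t|$. Also, the time it spends in $\{|b|\le2a\}$ tends to zero as $a\to0$, uniformly by Dini's theorem.

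The segments tangent to $\partial\mathcal B$ fill a null set, by Sard's theorem for the flow map on $\partial\mathcal B\times\mathbb R$. Choose their boxes inside an open set $\mathcal W$ of volume $o(1)$. Choose the other boxes so thin that their orbits cross $\partial\mathcal B$ transversally, once at the exit and at most once at the entrance.

Use bump functions of the transversal coordinates and pass to a finite subcover. This gives a smooth partition of unity $\{\chi_i\}$ on $\mathcal N$, subordinate to the boxes, with $L_X\chi_i=0$.

**Step 5: Collapsing the ball.** Let $\beta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. For small $a>0$, let $\Psi$ be the identity on $\{b\ge a\}$. On $\{0\le b\le a\}$, let it preserve $\theta$ and act on the radius by
$$(1+b)\,\sigma(\theta)\longmapsto\big(b+\beta(b/a)\big)\,\sigma(\theta).$$
Then $\Psi$ is a diffeomorphism from $M\setminus\mathcal B$ onto $M\setminus\{o\}$. On this layer,
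$$\|d\Psi\,X\|\le\sigma\,|L_X\beta(b/a)|+K,$$
with $K$ independent of $a$. Hence there is a smooth $\omega\geq0$, with $\omega\ge\|d\Psi\,X\|$ on $\mathcal N$, such that
$$\omega\le\|X\|+\sigma\,|L_X\beta(b/a)|+K\mathbf 1_{\{|b|\le2a\}}+a .$$

Along an orbit in a box, the total variation of $\beta(b/a)$ is
$$\int_0^a\#\{b=t\}\,\frac{\beta'(t/a)}{a}\,dt\le2n .$$
Let $W_i(x)$ be the integral of $\omega$ along the orbit from $x$ to the end of the $i$th box. By (6), for small $a$, we have $0\le W_i\le2nR+o(1)$. The function $W=\sum\chi_iW_i$ obeys the same bounds and satisfies $L_XW=-\omega$.

Set $V=W\circ\Psi^{-1}$. Then $dV(d\Psi\,X)\le-\|d\Psi\,X\|$ and $d\Psi\,X\neq0$, which proves (1). Near $o$, the map $\Psi^{-1}$ sends $r$ to $r+\sigma(\theta)$, so $V$ is smooth in polar coordinates.

If $x\notin\mathcal W$ and $b(x)>a$, the forward orbit of $x$ in any box containing it crosses the layer just once, within distance $o(1)$ of $x$. By (6), $V(x)\le d(x)+o(1)$. The set $\mathcal W\cup\{b\le a\}$ has volume $o(1)$, which proves (2).

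**Step 6: The boundary.** Choose $c$ with $cL_Xh>\omega$ on $\partial M$, and $L$ slightly above $\sup V$. Let $\tau$ be a nonincreasing cutoff, equal to $1$ near $0$. Take its support so small that $L-ch\ge V$ and $cL_Xh\ge\omega$ on the support of $\tau(h)$. The function $(1-\tau(h))V+\tau(h)(L-ch)$ still has derivative at most $-\omega$ along $X$ in this layer. It satisfies (1)–(3). ∎

Suppose now that $\mathcal C$ is connected, $m=n\ge2$, $U=\mathbb R^n$, and $g$ is invertible on $\mathcal C$. Then $u_e=-g^{-1}f$. We define the *effort* of a trajectory as $\int_0^\infty\|u-u_e\|\,dt$. This is its length for the metric $\|g^{-1}\dot x\|$. Take $V$ from Theorem 5.1 for this metric, with $M=\mathcal C$ and $o=0$. Then $d(x)$ is the least effort needed to steer $x$ safely to the origin.

**Corollary 5.2** *(Globally convergent penalty controller):* For every $\epsilon>0$, the feedback
$$u(x)=\arg\min_u\Big\{\tfrac12\|u-u_e(x)\|^2+\tfrac{\|x\|^2}{\epsilon}L_gV(x)^Tu\ :\ \dot h(x,u)+\alpha(h(x))\ge0\Big\},$$
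with $u(0)=0$, is Lipschitz and safe, and every trajectory in $\mathcal C$ converges to the origin. For large $\epsilon$, the effort is at most $2nR+\delta$ from every state. Outside a set of volume $\delta$, it is within $\delta$ of optimal.

*Proof.* By Theorem 5.1(3), $\nabla V=O(\|x\|^{-1})$ and $\nabla^2V=O(\|x\|^{-2})$. So $w_0=-\|x\|^2L_gV/\epsilon$ is Lipschitz, and it vanishes only at $0$. The correction $w=u-u_e$ is the projection of $w_0$ onto $\{w:L_gh^Tw+\alpha(h)\ge0\}$.

Near $\partial\mathcal C$, $w_0$ is a positive multiple of $L_gh$, so $w=w_0$. In the interior, $0$ is strictly feasible. Hence $w$ is Lipschitz, nonzero for $x\ne0$, and satisfies $w_0^Tw\ge\|w\|^2$. It follows that $\dot V=L_gV^Tw<0$, and Lemma 3.1 applies.

For large $\epsilon$, the constraint is never active. Then $\dot V=-\|L_gV\|\,\|w\|\le-\|w\|$, so the effort is at most $V(x(0))$. ∎

### B. Lower Bound

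A *convergent family* is a continuous map $x:[0,\infty)\times M\to M$ with $x(0,\xi)=\xi$ and $x(t,\xi)\to o$ for all $\xi$. This covers every safe, globally convergent controller whose solutions depend continuously on the initial state, whether static, time-varying or dynamic. Let $\mathbb T^k=\mathbb R^k/\mathbb Z^k$.

**Proposition 5.3** *(Unavoidable detours):* Let $\Theta:M\to\mathbb T^k$ be continuous and equal to $0$ on $\{d\le\ell\}$, where $\ell>0$. Let $S\subseteq M$ be a closed oriented $k$-manifold on which $\Theta$ has nonzero degree. Then every convergent family satisfies
$$\sup_{\xi\in S}\operatorname{length}x(\cdot,\xi)\ \ge\ \min_Sd+2k\ell .$$
Consequently, no factor smaller than $2n$ bounds the ratio of worst-case length to $R$ on all $n$-manifolds. No factor smaller than $2n-1$ does so for $\dot x=u$ on all connected safe sets in $\mathbb R^n$.

*Proof.* Fix $0<r<\ell$. By compactness, there is a time $t_*$ before which every path from $S$ meets $\{d<r\}$. Lift $t\mapsto\Theta(x(t,\xi))$ to $\mathbb R^k$, and average the lift over $[0,t_*]$ with weight $\max\{r-d(x(t,\xi)),0\}$. Modulo $\mathbb Z^k$, this average is independent of the lift and defines a continuous map $G:S\to\mathbb T^k$. Linear interpolation with the initial point of the lift shows that $G$ is homotopic to $\Theta|_S$. Hence $G$ is onto.

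Wherever the weight is positive, the lift is a lattice point. If at most $k$ distinct lattice points occurred for each $\xi$, the image of $G$ would lie in countably many simplices of dimension less than $k$. This is impossible, so some path visits $\{d<r\}$ with $k+1$ distinct lifts. Between two such visits it must leave $\{d\le\ell\}$. Its length is thus at least $\min_Sd-r+2k(\ell-r)$. Let $r\to0$.

For the first consequence, attach a thin capped tube of length $\ell$ to a tiny flat $n$-torus, and place $o$ at the tip. Collapsing the tube gives a map $\Theta$ of degree one on $S=M$. Here $k=n$, and $R/\ell$ is arbitrarily close to $1$.

For the second, embed a tiny $(n-1)$-torus $S$ in $\mathbb R^n$. Let $\mathcal C$ be a tubular neighborhood of $S$ with a thin corridor of length $\ell$ smoothly attached, and place the origin at the far end. Projection onto $S$, adjusted to be constant on the corridor, gives $\Theta$. Here $k=n-1$ and $\min_Sd\ge\ell$, and again $R/\ell$ is arbitrarily close to $1$. ∎

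## VI. Examples

*The planar example of [1].* Take $\dot x=x+u$ with a disc obstacle, and intersect the safe set with a large ball. The three controllers simulated in [1] all stop behind the obstacle when started at $(0,9)$. Corollary 5.2 gives a Lipschitz penalty controller under which every safe trajectory, including that one, converges to the origin.

*Second-order systems.* Let $\ddot q=u\in\mathbb R^m$, with $m\ge3$. Let $\varphi$ be a Morse function with a local minimum at $0$ and $\varphi(0)<1$. Suppose that $1$ is a regular value and $\{\varphi\le1\}$ is compact and connected. For $k,c>0$, put
$$V=\varphi(q+\dot q/k)+c\|\dot q\|^2,\qquad h=1-V .$$
The input $u=-k\dot q$ conserves $q+\dot q/k$ and gives $\dot V=-2ck\|\dot q\|^2$. At rest, $L_gV=\nabla\varphi/k$. The computation in Lemma 4.2(3) then shows that $V$ is a Morse CLF. Since $E=\{\varphi<1\}\times\{0\}$ is connected, Theorem 4.5 applies, whatever the number of obstacles and spurious local minima.

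*A disconnected equilibrium set.* Some condition on the equilibrium set is needed. Consider $\dot x_1=x_2$, $\dot x_2=u_1$, $\dot z=(u_2,u_3)$, with
$$h=(400-x_1^2-x_1x_2-x_2^2)\prod_{a\in\{3,7\}}\big((x_1-a)^2-(x_1-a)x_2+x_2^2-1\big)-\|z\|^2 .$$
The set $\mathcal C\cap\{x_2=0,\ 4\le x_1\le6\}$ is a 3-ball on which the drift vanishes. On its boundary, $L_gh=(\partial_{x_2}h,-2z)$ has degree $\pm1$, because $\partial_{x_2}h$ has opposite signs at the two points with $z=0$. Safety requires $L_gh^Tu\ge0$ there. Hence every continuous safe feedback vanishes somewhere on this ball, which creates an equilibrium away from the origin.

## VII. Conclusions

We have shown that, with at least three inputs, the critical points of a Morse CLF can be moved along a branch of equilibria with controllable linearization. When they all lie on the branch of the origin, static feedback achieves safe convergence from every safe state. Under full actuation, we have determined the worst-case cost of such convergence: the optimal factor is $2n$ on manifolds and lies between $2n-1$ and $2n$ in $\mathbb R^n$. These are existence results, and the feedbacks may have large derivatives. Open questions include underactuated systems with one or two inputs, Lipschitz regularity at the origin in Theorem 4.5(2), and the exact factor in $\mathbb R^n$.
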